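# Secure Planning with Choice and Copying: Knowledge States Characterize Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Faber, Leone, Pfeifer and Polleres showed that some secure (conformant) planning problems become ordinary planning problems when rewritten over states of knowledge. They also asked for restrictions that bring secure planning down to PSPACE. We prove that, for plans of unbounded length, the two issues coincide in a broad family of fragments. A fragment prescribes the operations allowed in effects and the relations allowed in preconditions and goals. Boolean STRIPS fluents, constants, copying, and nondeterministic choice among listed outcomes are always available. For every such fragment, five conditions are equivalent: plan existence is in PSPACE; knowledge-state encodings with polynomially many fluents exist; encodings with one auxiliary action can be computed in polynomial time; shortest secure plans are at most singly exponential; and a combinatorial parameter, the *breadth*, is polynomially bounded. No complexity-theoretic assumption is needed. For every finite fragment, moreover, plan existence is complete for nondeterministic space given by the breadth, up to polynomial rescaling of the input length. The main tool turns a large independent set of possible worlds into a reliable memory without constructing that set. The necessity of small encodings also extends to set-valued operations, and to deterministic problems with equality tests.

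**Keywords:** Conformant planning, computational complexity, knowledge states, plan length, secure planning

## 1 Introduction

An agent that cannot observe its environment needs a plan that succeeds however its uncertainty is resolved. Such plans are called *secure* or *conformant*. Deciding their existence is EXPSPACE-complete [13, 16], whereas classical planning is PSPACE-complete [8].

With the language $\mathcal K$, Eiter et al. [9] proposed to describe transitions between states of knowledge. On the "bomb in the toilet" problems, they showed that a suitable description makes secure planning unnecessary: every ordinary, or *optimistic*, plan of the new description is secure. These encodings were written by hand. The same paper proved that secure planning is NEXPTIME-complete when the plan length is prescribed in binary, and left open the search for restrictions that yield PSPACE.

Later work found sufficient conditions for compact knowledge states, notably bounded width [15, 6]. Sufficient conditions do not tell us how far the approach can go. A fragment might be in PSPACE for a reason unrelated to knowledge states. Small encodings might also exist and yet be infeasible to find.

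We exclude both possibilities for plans of unbounded length, in every fragment with choice and copying.

### 1.1 A Brief Overview of the Approach

**Breadth.** A *probe* applies a sequence of action outcomes and then checks one precondition or goal. A set of worlds is *independent* if each member fails some probe that all the others pass. The breadth of a problem is the largest size of an independent set.

**Samples.** Every set of possible worlds has an independent subset that passes the same probes. This subset can serve as a knowledge state, so small breadth gives small encodings.

The converse is the difficult direction. We want to turn large breadth into computational hardness, knowing only that a large independent set exists. There are two obstacles.

**Exact reading.** A secure plan can certify that a world is impossible, but cannot directly certify that it is possible. We therefore store only sets that are closed with respect to probes, and remember their cardinality. A plan reads such a set by certifying all its non-members, and the count prevents omissions.

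**Unknown addresses.** The members of an independent set can act as memory cells, but a reduction may be unable to compute them. We let the plan supply them as a linked list, whose pointers are stored in the cells themselves. Since reading is exact, even a badly chosen list cannot produce a false computation.

### 1.2 Contributions

All results concern the fragments of Section 2, without a bound on plan length.

**(1)** We show that membership in PSPACE, existence of polynomial knowledge-state encodings, their polynomial-time construction with an auxiliary action, singly exponential plan length, and polynomial breadth are equivalent (Theorem 5.7).

**(2)** We determine the complexity of every finite fragment in terms of its breadth function $b$. Secure planning is complete for $\bigcup_c\mathrm{NSPACE}(b(n^c))$ (Theorem 5.8). This also characterizes the EXPSPACE-complete finite fragments (Corollary 5.9).

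**(3)** We show that membership in PSPACE still forces small encodings when operations are set-valued. It also does so when all actions are deterministic, provided equality can be tested (Theorems 5.10 and 5.11).

### 1.3 Structure of the Paper

Section 2 gives the definitions, and Section 3 illustrates them. Section 4 summarizes the complexity results, which are proved in Section 5. Related work and open problems follow in Sections 6 and 7.

## 2 Fragments and Encodings

### 2.1 Basic Syntax

**Definition 2.1** A *fragment* is a triple $\Lambda=(A,F,T)$, where $A$ is a finite nonempty set, $F$ is a set of finitary operations on $A$, and $T$ is a set of finitary relations on $A$. It is *finite* if $F$ and $T$ are finite. Otherwise, their members are given by names that can be recognized, and evaluated on given arguments, in polynomial time.

There are two kinds of fluents. *Flags* range over $\{0,1\}$, and *variables* range over $A$.

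**Definition 2.2** A *test* has the form $g=0$ or $g=1$ for a flag $g$, or $R(v_1,\dots,v_r)$ for $R\in T$ and variables $v_i$. An *assignment* has one of the forms
$$x:=c,\qquad x:=y,\qquad v:=f(v_1,\dots,v_r),$$
where $x,y$ are fluents of the same kind, $c$ is a value of that kind, $f\in F$, and $v,v_1,\dots,v_r$ are variables. An *outcome* is a set of assignments to distinct fluents. An *action* $a$ consists of a set $\mathrm{pre}(a)$ of tests and a nonempty list $\mathrm{out}(a)$ of outcomes.

**Definition 2.3** A *$\Lambda$-problem* $P$ consists of finite sets of fluents and actions, an initial partial valuation of the fluents, and a set of goal tests. Its encoding length is $|P|$. It is *deterministic* if each action has one outcome.

Outcome lists are the usual `oneof` effects. The flags alone suffice to express propositional STRIPS.

### 2.2 Semantics

A *world* gives a value to every fluent. Worlds are coded by bit strings of a common length $\ell=O(|P|)$. An outcome $o$ maps a world $u$ to $o(u)$ by executing its assignments simultaneously and leaving the other fluents unchanged. For a set $B$ of worlds, put
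$$a(B)=\{o(u)\mid u\in B,\ o\in\mathrm{out}(a)\}.$$

Let $B_0$ be the set of all completions of the initial valuation. An action sequence $a_1,\dots,a_L$ determines the *beliefs* $B_i=a_i(B_{i-1})$. It is *executable* if $\mathrm{pre}(a_i)$ holds throughout $B_{i-1}$ for every $i$. It is a *secure plan* if, in addition, the goal holds throughout $B_L$. Beliefs are never empty, so this is the notion of [9, Definition 2.16] with one action per step. A problem with a secure plan is *solvable*.

### 2.3 Knowledge-State Encodings

A state of a propositional $\mathcal K$ domain is a consistent set of fluent literals. A plan is optimistic if some trajectory for it reaches the goal [9].

**Definition 2.4** A *knowledge-state encoding* of $P$ is a propositional $\mathcal K$ domain with a goal such that:

1. its actions are those of $P$, possibly together with *auxiliary* actions;
2. every legal transition executes exactly one action;
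3. deleting the auxiliary actions from its optimistic plans gives exactly the secure plans of $P$.

A $\mathcal K$ domain is *classical* if it is deterministic and has one legal initial state.

In a classical domain, optimistic and secure plans coincide, as they do in [9, Section 3.4]. We place no restriction on what the fluents of an encoding mean. Nor do we bound the number of its rules, unless we require efficient construction.

### 2.4 Breadth

**Definition 2.5** A *probe* of $P$ is a sequence $(o_1,\dots,o_k;t)$, $k\ge0$, where the $o_i$ are outcomes occurring in $P$ and $t$ is a test occurring in a precondition or in the goal. A world $u$ *passes* the probe if $o_k(\cdots o_1(u)\cdots)$ satisfies $t$. The probe *separates* $u$ from a set $S$ if $u$ fails it and every member of $S$ passes it.

Preconditions are ignored while the outcomes of a probe are applied.

**Definition 2.6** The *closure* $\mathrm{cl}(S)$ consists of the worlds that no probe separates from $S$. A set $S$ is *independent* if $u\notin\mathrm{cl}(S\setminus\{u\})$ for all $u\in S$. The *breadth* $\mathrm{br}(P)$ is the largest size of an independent set, and
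$$b_\Lambda(n)=\max\{\mathrm{br}(P)\mid P\text{ is a }\Lambda\text{-problem},\ |P|\le n\}.$$

A probe is passed by all of $S$ iff it is passed by all of $\mathrm{cl}(S)$. Hence $\mathrm{cl}$ is a closure operator. Subsets of independent sets are independent.

## 3 Knowledge Representation in Fragments

### 3.1 Bomb in the Toilet

The version with uncertain clogging needs only flags $\mathit{armed}_1,\dots,\mathit{armed}_p$ and $\mathit{clogged}$. Dunking package $i$ requires $\mathit{clogged}=0$. It has two outcomes, which both clear $\mathit{armed}_i$ and which give $\mathit{clogged}$ different values. Flushing clears $\mathit{clogged}$, and the goal is that no package is armed.

In any fragment, a probe ending in a flag test is constant or equivalent to a single literal about the starting world. With $m$ flags, such probes therefore account for at most $2m$ members of an independent set. In particular, this problem has linear breadth.

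### 3.2 Contamination

Let $A=\{0,1\}$ and $F=\{\vee\}$, so that $v:=v\vee w$ models contamination of $v$ by $w$.

Suppose first that the only test on variables is $v=0$. A nonconstant probe on variables then says that certain variables were all $0$ at the start. If it separates $u$ from the rest of a set, then $u$ is the only member in which one of those variables is $1$. Hence $b_\Lambda(n)=O(n)$.

Now also allow the test $v=1$. Take variables $x_j^0,x_j^1$ for $1\le j\le k$, and an accumulator. For $w\in\{0,1\}^k$, let $u_w$ satisfy $x_j^{w_j}=0$ and $x_j^{1-w_j}=1$ for all $j$. A probe can compute $\bigvee_jx_j^{w_j}$ and check that it is $1$. Among our worlds, only $u_w$ fails. Thus a problem of size $O(k\log k)$ has breadth at least $2^k$.

### 3.3 Tests Given by Tables

Let $A=\{0,1\}$ and $F=\emptyset$, and let $T$ contain all Boolean relations, named by their truth tables. In a problem of size $n$, a probe depends on at most $\log_2 n$ fluents. Each member of an independent set is therefore identified by at most $\log_2 n$ literals, and $b_\Lambda(n)\le(2n+1)^{\log_2 n}$.

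Conversely, take $k$ groups of $2^k$ variables, and the worlds with exactly one $1$ in each group. A probe can copy one variable from each group into $k$ further variables and check that these are not all $1$. This gives $2^{k^2}$ independent worlds in a problem of size $2^{O(k)}$. Hence $b_\Lambda(n)=2^{\Theta(\log^2n)}$.

### 3.4 Modular Counters

Let $A=\mathbb Z_m$ with $m\ge2$, let $F=\{+\}$, and let the test be $v\ne0$. A *matching vector family* is a list of pairs $u_i,v_i\in\mathbb Z_m^k$ such that $\langle u_j,v_i\rangle=0$ iff $i=j$. Let $\mathrm{MV}_m(k)$ be the largest length of such a list. Unit vectors and their complements give $\mathrm{MV}_m(k)\ge k$.

With one accumulator, probes can check that any given linear form in $k$ variables is nonzero. Conversely, every probe on variables checks that some affine form is nonzero. Therefore
$$\mathrm{MV}_m(k)\le b_\Lambda(O(k\log k)),\qquad b_\Lambda(n)\le\mathrm{MV}_m(n+1)+2n.$$
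For a fixed prime $p$, one has $\mathrm{MV}_p(k)=O(k^{p-1})$; see [5, Lemma 2.9]. In contrast, Grolmusz [12] proved that $\mathrm{MV}_6(k)\ge\exp(\Omega(\log^2k/\log\log k))$.

### 3.5 Discussion

Breadth depends on effects and tests jointly, and it can lie strictly between polynomial and exponential growth. The last example shows why a general hardness proof should not depend on constructing independent sets: even the growth of $\mathrm{MV}_6$ is, to our knowledge, undetermined.

## 4 Complexity of Fragments

### 4.1 Main Problems Studied

For a fixed fragment $\Lambda$, we consider three questions.

**Secure Planning.** How hard is the problem $\mathrm{SP}(\Lambda)$ of deciding whether a $\Lambda$-problem is solvable?

**Encoding Size.** How many fluents do knowledge-state encodings require?

**Plan Length.** How long can a shortest secure plan be?

Hardness refers to polynomial-time many-one reductions. Implicit constants may depend on $\Lambda$.

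### 4.2 Overview of Results

Space complexity, encoding size and the logarithm of plan length are all governed by $b_\Lambda$, up to polynomial changes. Table 1 lists what Theorems 5.7 and 5.8 and Corollary 5.9 give for the examples above.

| Fragment | $b_\Lambda(n)$ | $\mathrm{SP}(\Lambda)$ |
|---|---|---|
| flags only, or $\vee$ with test $v=0$ | $O(n)$ | PSPACE-complete |
| counters modulo a prime $p$ | $O(n^{p-1})$ | PSPACE-complete |
| tests given by tables | $2^{\Theta(\log^2n)}$ | neither in PSPACE nor EXPSPACE-hard |
| counters modulo 6 | $\mathrm{MV}_6(n^{\Theta(1)})$ | complete for $\bigcup_c\mathrm{NSPACE}(\mathrm{MV}_6(n^c))$; not in PSPACE |
| $\vee$ with tests $v=0$ and $v=1$ | $2^{n^{\Theta(1)}}$ | EXPSPACE-complete |

Table 1: Secure planning without a length bound. All entries are unconditional.

**Effect of plan length.** A singly exponential bound on shortest plans immediately gives membership in NEXPTIME. We show that when the bound holds throughout a fragment, it gives membership in PSPACE.

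If a length is prescribed in binary, as in [9], polynomial breadth still gives PSPACE, by adding a counter to our algorithm. We do not prove the converse for that version. It would separate PSPACE from NEXPTIME, which is open, although [9] states that inclusion as strict.

**Effect of nondeterministic actions.** Choice is essential for the characterization by breadth. Consider deterministic problems over $\vee$ with both tests. Their breadth can be exponential, but by monotonicity it suffices to follow the least and the greatest initial world. Theorem 5.11 uses a different parameter for deterministic problems.

**Implications for implementation.** One translation scheme works for all fragments in PSPACE. Outside these fragments, no translation with polynomially many fluents can be sound and retain even one plan for each solvable problem. The guarantee concerns space: our auxiliary action may be repeated exponentially often between two original actions.

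## 5 Derivation of Results

### 5.1 Planning with Samples

Call $S$ a *sample* of $B$ if $S\subseteq B\subseteq\mathrm{cl}(S)$.

**Lemma 5.1** *Let $S$ be a sample of $B$.*

*(a) A test of $P$ holds throughout $S$ iff it holds throughout $B$.*

*(b) Every sample of $a(S)$ is a sample of $a(B)$.*

*(c) Given an oracle for closure membership, an independent sample of any set can be computed in one scan of that set, holding at most $\mathrm{br}(P)+1$ worlds.*

**Proof.** (a) A test is a probe without outcomes.

(b) Suppose all of $a(S)$ passes a probe $\pi$. For each $o\in\mathrm{out}(a)$, all of $S$ passes the probe obtained by prefixing $o$ to $\pi$. Hence all of $B$ does, so all of $a(B)$ passes $\pi$. Thus $a(S)\subseteq a(B)\subseteq\mathrm{cl}(a(S))$. A sample of $a(S)$ has the same closure as $a(S)$, which proves the claim.

(c) Start with $S'=\emptyset$. Insert the next world, and then delete, one at a time, worlds $u$ with $u\in\mathrm{cl}(S'\setminus\{u\})$ until none remains. Deletions preserve the closure, and $S'$ is independent before each insertion. □

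**Theorem 5.2** *Let $P$ be a $\Lambda$-problem, $n=|P|$ and $b=\max(1,\mathrm{br}(P))$.*

*(a) $P$ has a classical encoding with $O(bn)$ fluents and no auxiliary actions.*

*(b) From $P$ and a number $k\ge b$ in unary, a classical encoding with one auxiliary action can be computed in polynomial time.*

*(c) Solvability can be decided, without being given $b$, in nondeterministic space $O(bn)+n^{O(1)}$ and in deterministic space $(bn)^{O(1)}$.*

**Proof.** Fix an order for the scans and deletions in Lemma 5.1(c). Define a deterministic automaton whose states are independent sets. It starts in the computed sample of $B_0$. In state $S$, it allows $a$ if $\mathrm{pre}(a)$ holds throughout $S$, and then moves to the computed sample of $a(S)$. It accepts if the goal holds throughout $S$. By Lemma 5.1, its state is always a sample of the current belief, so it accepts exactly the secure plans.

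(a) Represent a state by a complete set of literals over $O(b\ell)$ fluents, with one further fluent marking acceptance. For each transition from $S$ to $S'$ under $a$, include

`executable` $a$ `if` $\mathrm{code}(S)$.

`caused` $L$ `after` $a,\mathrm{code}(S)$.  (for each $L\in\mathrm{code}(S')$)

Add the initial code and constraints requiring exactly one action per step.

(b) To verify $u\notin\mathrm{cl}(S)$, guess a separating probe one outcome at a time, storing only the current images of $u$ and of the members of $S$. This takes nondeterministic space
$$O((|S|+1)n)+n^{O(1)}.\tag{1}$$
By Savitch's theorem [18], the initial state and the transitions of the automaton are thus computable in deterministic space $(kn)^{O(1)}$.

Take a machine with this much tape that computes the initial state and then repeatedly waits for an action and computes the next state. It blocks if the action is not allowed. Describe its configurations by fluents and its local transition table by causation rules. The actions of $P$ are executable in waiting configurations. Elsewhere, the auxiliary action performs one machine step. The goal is a waiting configuration that holds an accepting state.

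(c) By the Immerman–Szelepcsényi theorem [14, 21], $u\in\mathrm{cl}(S)$ can also be verified within the space bound (1). Simulate the automaton on a guessed plan, guessing and verifying the answer to each closure question. No branch holds more than $O(b)$ worlds.

For the deterministic bound, compute $b$ by searching for independent sets of sizes $1,2,\dots$ until none exists. Then apply (b), and solve the resulting reachability problem in polynomial space. □

### 5.2 Possible Worlds as Memory

Fix some fluents, an initial partial valuation, and a list of $\Lambda$-actions on these fluents, called *commands*. A *controller* is a nondeterministic Turing machine with a finite, explicitly given initial tape. Each transition is labelled with a command, possibly one that does nothing. A run is *valid* if its sequence of commands is executable. The controller receives no feedback from the commands.

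**Lemma 5.3** *From a controller and its commands, one can compute in polynomial time a $\Lambda$-problem whose secure plans correspond, with equal length, to the valid accepting runs. If all commands have one outcome, the problem is deterministic.*

**Proof.** As in Bylander's simulation [8], introduce flags for the state, head position and tape contents, and one action for each transition and head position. Add the precondition of the command to this action, and combine the flag updates with each outcome of the command. The goal is the accepting state.

The new flags are initially known and are updated identically by all outcomes. Hence they always describe one configuration. The other fluents evolve under the commands, whose preconditions must hold in all possible worlds. □

We use the following interface to a memory.

**Definition 5.1** A *store* over $\Omega=\{0,1\}^r$ consists of fluents, an initial partial valuation, commands, and two controller routines, `write` and `read(u)` for $u\in\Omega$. The routines may keep data on the controller's tape. The store has *capacity* at least $d$ if the following hold.

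**(S1)** In a valid run, each completed `write` determines a set $C\subseteq\Omega$. Until the next `write`, every completed `read(u)` correctly reports whether $u\in C$.

**(S2)** There is $U\subseteq\Omega$ with $|U|\ge d$ such that, for every $Z\subseteq U$, any valid sequence of completed calls can be validly extended by a `write` with $C\cap U=Z$, and then by any sequence of reads.

Let $\mathcal C$ be the class of all $\Lambda$-problems or the class of deterministic ones. In the latter case, commands must have one outcome. We say that $\mathcal C$ *has stores of capacity $d(P)$* if a store of capacity at least $d(P)$ can be computed from each $P\in\mathcal C$ in polynomial time, with $r$ and the tape space of the routines polynomial in $|P|$. Neither $d(P)$ nor $U$ has to be computed.

**Lemma 5.4** *The class of all $\Lambda$-problems has stores of capacity $\mathrm{br}(P)-1$.*

**Proof.** Identify worlds of $P$ with their codes in $\Omega=\{0,1\}^\ell$. Take two disjoint copies $Y,W$ of the fluents of $P$. Write $[Y]$ and $[W]$ for the projections of the current belief onto these copies. The commands are as follows.

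| Command | Effect |
|---|---|
| assign a constant to one fluent of $W$ | repeated use gives $[W]=\{u\}$ for any chosen $u$ |
| $Y:=W$ | $[Y]$ becomes $[W]$ |
| choice between $Y:=W$ and doing nothing | $[Y]$ becomes $[Y]\cup[W]$ |
| $W:=Y$ | $[W]$ becomes $[Y]$ |
| apply an outcome $o$ of $P$ to $W$ | $[W]$ becomes $o([W])$ |
| require a test $t$ of $P$ on $W$ | executable iff $t$ holds throughout $[W]$ |

Only the second and third commands change $[Y]$. Only the last has a precondition.

The routine `write` enumerates the worlds of $P$ and nondeterministically selects a nonempty set $C$ of them. It places each selected world in $W$. It uses the second command for the first selected world and the third command for the others. It records $c=|C|$ in binary. Afterwards $[Y]=C$.

We need a subroutine `exclude(w)`. It issues $W:=Y$ and makes a private copy of $w$ on the controller's tape. It then guesses outcomes one at a time, applying each both to $W$ and to the private copy. Finally, it chooses a test that the private copy violates, rejecting if there is none, and requires this test on $W$. A valid completion exists exactly when some probe separates $w$ from $C$, that is, when
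$$w\notin\mathrm{cl}(C).\tag{2}$$

The routine `read(u)` enumerates all worlds $w$. For each, it either *keeps* $w$ or calls `exclude(w)`. It rejects unless exactly $c$ worlds were kept. Otherwise it reports whether $u$ was kept. All three routines use polynomial space.

By (2), a valid read keeps every member of $C$. Since it keeps exactly $|C|$ worlds, it keeps no others. This proves (S1), whether or not $C$ is closed.

If $C$ is closed, (2) shows that every read can be completed validly. Let $U\cup\{u_0\}$, with $u_0\notin U$, be an independent set of size $\mathrm{br}(P)$. If the breadth is $0$, take $U=\emptyset$ and any $u_0$. Given $Z\subseteq U$, write
$$C=\mathrm{cl}(Z\cup\{u_0\}).$$
This set is nonempty and closed, and independence gives $C\cap U=Z$. This proves (S2). □

In the next lemma, $M$ is a nondeterministic Turing machine with a read-only input and one binary work tape, which is infinite to the right and initially filled with zeros. Other space-bounded machines can be put in this form with a constant factor in space.

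**Lemma 5.5** *Suppose $\mathcal C$ has stores of capacity $d(P)$. From $P\in\mathcal C$, a machine $M$ and an input $x$, one can compute in polynomial time a problem $Q(P,M,x)\in\mathcal C$ such that:*

*(a) if it has a secure plan of length $L$, then $M$ accepts $x$ within $L$ steps;*

*(b) if $M$ accepts $x$ using at most $d(P)$ work cells, then it is solvable.*

**Proof.** Take $r+2$ copies of the store, on disjoint fluents and with separate areas of the controller's tape. A command of one copy does not change the projection of the belief onto another. Thus (S1) and (S2) hold for each copy, however the calls are interleaved. We use $r$ copies as *pointer stores* and two as *tape stores*.

The controller guesses $u_1\in\Omega$ and a number $s$ with $1\le s\le2^r$. It writes each pointer store once, and never again. Put
$$\mathrm{next}(u)=(\mathtt{read}_1(u),\dots,\mathtt{read}_r(u)),\qquad u_{j+1}=\mathrm{next}(u_j),$$
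where $\mathtt{read}_i$ reads the $i$-th pointer store. Whenever the controller needs $u_j$, it recomputes it from $u_1$ in polynomial space. A tape store *spells* the string of length $s$ whose $j$-th bit is its answer to `read`$(u_j)$.

The controller writes the first tape store and checks that it spells $0^s$. It keeps $x$, the state of $M$ and the two head positions on its own tape. Until $M$ accepts, it repeats the following steps.

1. Read the scanned work bit and choose an applicable transition of $M$. Reject if the work head would leave the first $s$ cells.
2. Write the other tape store.
3. Check, for $j=1,\dots,s$, that the new store spells the string obtained from the old one by this transition. Reject on a mismatch.
4. Update the state and head positions, and exchange the roles of the tape stores.

Let $Q(P,M,x)$ be obtained from this controller by Lemma 5.3.

(a) In a valid run, (S1) makes $\mathrm{next}$ a fixed function. Hence $u_1,\dots,u_s$ is a fixed sequence, possibly with repetitions. Again by (S1), a tape store spells one fixed string between consecutive writes. The checks ensure that these strings are the successive tape contents of a computation of $M$. Each simulated step takes at least one action.

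(b) Enumerate the set $U$ from (S2) as $u_1,\dots,u_s$, where $s\ge d(P)$. Write the $i$-th pointer store so that its intersection with $U$ is
$$\{u_j\mid j<s,\text{ and bit }i\text{ of }u_{j+1}\text{ is }1\}.$$
Then $\mathrm{next}(u_j)=u_{j+1}$ for $j<s$. By (S2), a tape store can be made to spell any string of length $s$, with all subsequent reads valid. The controller can therefore follow an accepting computation of $M$. □

**Corollary 5.6** *Suppose $\mathcal C$ has stores of capacity $d(P)$.*

*(a) For every $P\in\mathcal C$ there is a solvable problem in $\mathcal C$, of size $|P|^{O(1)}$, all of whose secure plans have length $2^{\Omega(d(P))}$.*

*(b) If solvability in $\mathcal C$ is decidable in deterministic space $\sigma(n)$, where $\sigma$ is nondecreasing, then there is a polynomial $q$ such that, for all $P\in\mathcal C$,*
$$d(P)=O\big(\sigma(q(|P|))+q(|P|)\big).$$

**Proof.** (a) There is a deterministic machine that, given a sufficiently large $k$ in binary, runs a counter for $2^{\Omega(k)}$ steps within $k$ work cells and then accepts. Apply Lemma 5.5 with $k=\lfloor d(P)\rfloor$. Since $k\le2^r$, the input has polynomial length. Bounded values of $d(P)$ need no argument.

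(b) Define a deterministic machine $M$ as follows. On input $x=(N,P)$, where $N$ is a machine, it constructs $Q(P,N,x)$ and runs the assumed algorithm. It accepts iff this problem is unsolvable.

On inputs $x=(M,P)$, it uses at most $c\,(\sigma(q(|P|))+q(|P|))$ cells, for some constant $c$ and polynomial $q$. Suppose this number were at most $d(P)$. By Lemma 5.5, $Q(P,M,x)$ would be solvable iff $M$ accepts $x$. By construction, $M$ accepts $x$ iff $Q(P,M,x)$ is unsolvable. This is a contradiction. □

### 5.3 Secure Planning

**Theorem 5.7** *For every fragment $\Lambda$, finite or infinite, the following are equivalent.*

*(a) $\mathrm{SP}(\Lambda)$ is in PSPACE.*

*(b) $b_\Lambda$ is polynomially bounded.*

*(c) A polynomial-time algorithm maps each $\Lambda$-problem to a classical knowledge-state encoding with one auxiliary action.*

*(d) Every $\Lambda$-problem $P$ has a knowledge-state encoding with $|P|^{O(1)}$ fluents.*

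*(e) Every solvable $\Lambda$-problem $P$ has a secure plan of length at most $2^{|P|^{O(1)}}$.*

*When these conditions hold, $\mathrm{SP}(\Lambda)$ is PSPACE-complete.*

**Proof.** Theorem 5.2 shows that (b) implies (a) and (c). Clearly (c) implies (d).

An encoding with $m$ fluents has at most $3^m$ states. If it has an optimistic plan, it has one of length less than $3^m$. Deleting auxiliary actions gives a secure plan that is no longer. Thus (d) implies (e).

By Lemma 5.4, Corollary 5.6 applies with $d(P)=\mathrm{br}(P)-1$. Its first part shows that (e) implies (b). Its second part, with $\sigma$ polynomial, shows that (a) implies (b).

PSPACE-hardness follows from Lemma 5.3 with commands that do nothing. □

The step from (d) to (e) uses only that the encoding is sound and retains some plan. This justifies the claim about incomplete translations in Section 4.2.

**Theorem 5.8** *For every finite fragment $\Lambda$, the problem $\mathrm{SP}(\Lambda)$ is complete for $\bigcup_{c\ge1}\mathrm{NSPACE}(b_\Lambda(n^c))$.*

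**Proof.** We first show that rescaling absorbs polynomial factors. Let $S$ be independent in $P$ and fix $u_0\in S$. In the disjoint union of $t$ copies of $P$, take the worlds that have a member of $S\setminus\{u_0\}$ in one copy and $u_0$ in all others. The original probes, applied to the appropriate copy, show that these $t(|S|-1)$ worlds are independent. Also, $b_\Lambda(n)\ge2$ for large $n$, using one flag with both tests. Hence, for each $c$, there is $c'$ such that
$$n^c\,b_\Lambda(n^c)<b_\Lambda(n^{c'})\quad\text{for all large }n.\tag{3}$$
Membership follows from (3) and Theorem 5.2(c).

For hardness, let $P_m$ have $2m$ flags and $2m$ variables. Give it one action for each single assignment, and one action requiring each single test. Since $\Lambda$ is finite, $P_m$ can be constructed in time polynomial in $m$.

Every probe of a problem of size at most $m$ can be reproduced in $P_m$. To execute an outcome, compute its right-hand sides into spare fluents and copy them back. Independent sets therefore carry over, and $\mathrm{br}(P_m)\ge b_\Lambda(m)$.

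Now let $M$ accept a language in space $O(b_\Lambda(n^c))$. By (3), there is a polynomial $m(n)$ such that every accepted input of length $n$ is accepted with fewer than $b_\Lambda(m(n))$ cells. By Lemmas 5.4 and 5.5, the map $x\mapsto Q(P_{m(|x|)},M,x)$ is the required reduction. □

**Corollary 5.9** *If $\mathrm{SP}(\Lambda)$ is EXPSPACE-hard, then $b_\Lambda(n)\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$. For finite $\Lambda$, this growth conversely implies EXPSPACE-completeness.*

**Proof.** The second statement follows from Theorem 5.8, since $b_\Lambda(n)\le2^{O(n)}$.

For the first, let $\Lambda_0$ be the contamination fragment with both tests. A reduction from $\mathrm{SP}(\Lambda_0)$ to $\mathrm{SP}(\Lambda)$, followed by Theorem 5.2(c), decides $\mathrm{SP}(\Lambda_0)$ in deterministic space $(n\,b_\Lambda(n^c))^{O(1)}$ for some $c$. Apply Corollary 5.6(b) to the problems of breadth at least $2^k$ from Section 3.2. This gives $2^k\le(k\,b_\Lambda(k^{c'}))^{c'}$ for some $c'$ and all large $k$. Since $b_\Lambda$ is nondecreasing, the claim follows. □

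In particular, secure planning with counters modulo 6 is EXPSPACE-complete iff $\mathrm{MV}_6(k)\ge2^{k^\varepsilon}$ for some $\varepsilon>0$ and all large $k$.

### 5.4 Set-Valued and Deterministic Effects

In $\mathcal K$, the successors of a state need not come from a short list of outcomes. To cover such effects, let a *set-valued fragment* also allow assignments $\bar v:\in f(\bar w)$. Here $f$ maps tuples of values to nonempty sets of tuples, and membership in $f(\bar w)$ is decidable in polynomial time. An outcome now gives a nonempty set of successors. A world passes a probe if the final test holds for every execution of its outcomes.

**Theorem 5.10** *For set-valued fragments, conditions (b), (d) and (e) of Theorem 5.7 are equivalent, and each follows from (a).*

**Proof.** A world passes a probe prefixed by $o$ iff all its $o$-successors pass that probe. Thus the proofs of Lemma 5.1 and Theorem 5.2(a) are unchanged, and (b) implies (d). The proof that (d) implies (e) is also unchanged.

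In Lemma 5.4, let `exclude` guess and check a successor of its private copy for each outcome. It can finish validly iff some execution from $w$ violates the final test while all executions from $C$ satisfy it. This is again (2). Successor sets are nonempty, so commands do not change the projections onto unassigned fluents. Lemma 5.5 and Corollary 5.6 therefore apply, and both (a) and (e) imply (b). □

We finally remove choice. In a deterministic problem $P$, variables and flags evolve separately. Let $I$ be the set of initial valuations of the variables. Ignoring preconditions, each action sequence induces a map from $I$ to valuations of the variables. Let $G(P)$ be the set of these maps, and put $\mu(P)=\log_2|G(P)|$.

**Theorem 5.11** *Let $\Lambda$ be a fragment whose tests include equality. For deterministic $\Lambda$-problems, the following are equivalent: $\mu(P)$ is polynomially bounded in $|P|$; encodings with polynomially many fluents exist; shortest secure plans are at most singly exponential. All three hold if solvability of deterministic $\Lambda$-problems is in PSPACE.*

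**Proof.** Let $n=|P|$. After any action sequence, each flag is a constant or a copy of an initial flag. There are thus at most $|G(P)|(n+2)^n$ induced maps on initial worlds. Such a map determines the belief and, given an action, the next map. The construction in Theorem 5.2(a), applied to this automaton, gives an encoding with $O(\mu(P)+n\log n)$ fluents. Small encodings imply short plans as before.

For the remaining implications, Corollary 5.6 shows that it suffices to construct deterministic stores of capacity $\Omega(\mu(P)/n)$.

Take three copies $X,Y,W$ of the variables. Initialize $X$ as in $P$ and never assign to it. The routine `write` issues $Y:=X$ and applies the variable assignments of a guessed action sequence to $Y$. Afterwards $Y=g(X)$ in every possible world, for some $g\in G(P)$. The stored set is
$$C_g=\{(u,v,c)\mid u\in I,\ g(u)\text{ gives variable }v\text{ the value }c\}.$$
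Such triples are coded with $r=O(n)$ bits.

The routine `read(u,v,c)` issues $W:=X$. It applies a guessed action sequence both to $W$ and to a private copy of $u$. It then requires $W=Y$, variable by variable, and reports whether the private copy has $v=c$. On strings that do not code a triple with $u\in I$, it answers no.

The equality tests are executable exactly when the guessed sequence induces $g$ on all of $I$. Hence every valid read is correct. A valid read always exists, by repeating the sequence used in `write`.

Let $d$ be the largest size of a set $U$ all of whose subsets have the form $C_g\cap U$. The store has capacity at least $d$. The sets $C_g$ are distinct, so the Sauer–Shelah lemma [17] gives
$$|G(P)|\le\sum_{i\le d}\binom{2^r}{i}\le2^{(r+1)d}.$$
Thus $d\ge\mu(P)/(r+1)$, as required. □

## 6 Related Work

### 6.1 Knowledge States and Translations

Baral, Kreinovich and Trejo [3] analyzed planning with three-valued approximations, and Son and Tu [20] gave conditions for their completeness. Palacios and Geffner [15] translated deterministic conformant problems of bounded width into classical problems. Bonet and Geffner [6] bounded belief tracking by a width that also covers nondeterminism and sensing. Other compact representations appear in [2, 10]. These methods can have much cheaper updates than ours. Theorem 5.7 adds a necessary condition, valid for all algorithms on a fragment.

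Replacing a belief by representative worlds is an established idea. It underlies the bases of [15], the planner of [1], and counterexample-guided planning [11], which was extended to nondeterministic actions in [19]. Lemma 5.1 is an elementary form of this idea in which the sample is reduced after every action. Our main contribution is the converse, in Lemmas 5.4 and 5.5.

### 6.2 Planning Complexity

The lower bounds of Haslum and Jonsson [13], Rintanen [16] and Eiter et al. [9] use explicit constructions in expressive languages. In particular, [9, Theorem 5.6] represents each tape cell by a possible state that carries its binary address. We retain the idea of worlds as cells, but need neither an explicit address set nor operations that compare addresses. We are not aware of an earlier characterization of space complexity across arbitrary sets of operations and tests.

### 6.3 Combinatorial Tools

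Breadth is a standard notion for closure systems. It is closely related to the non-redundancy of constraint languages, with constraints and assignments exchanging roles. Non-redundancy has been used in query learning [4] and sparsification [7]. The use of a known cardinality to obtain membership from non-membership certificates comes from the counting method of Immerman and Szelepcsényi [14, 21].

## 7 Conclusion

For fragments with choice and copying, knowledge-state encodings account for every case in which secure planning without a length bound is in PSPACE. Whenever small encodings exist throughout such a fragment, one scheme constructs them in polynomial time, using an auxiliary action. For finite fragments, breadth also determines the complexity above PSPACE.

Three questions remain. First, we do not know whether polynomial breadth is decidable for a given finite fragment. Second, our lower bounds use either choice or equality tests, and we do not know whether membership in PSPACE forces small encodings when neither is available. Third, sensing calls for a different construction: observing a copy of a stored set changes what is known about the original, so our reading procedure would alter the memory it reads.
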